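# A short proof of NP-hardness for binary decision rule problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertsimas and Georghiou showed that optimizing linearly parameterized binary decision rules over a general polyhedral uncertainty set is NP-hard, and that it stays so when the coefficients of the rules are allowed to be real. Their proof passes through three auxiliary decision problems and a data-dependent tolerance. We prove the same theorem by a direct reduction from the independent set problem. If the graph has a large independent set, a single scenario excludes every policy. If it has none, an explicit rule with 0/1 coefficients is feasible. The instances satisfy all standing assumptions of the original paper, and they show that deciding infeasibility is NP-hard in the strong sense.

**Keywords** Adaptive optimization · Binary decision rules · Computational complexity

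**Mathematics Subject Classification** 90C15 · 90C60

## 1 Introduction

In this paper, we give an elementary proof of the intractability theorem of Bertsimas and Georghiou [2, Theorem 1]. The data are matrices $B\in\mathbb R^{m\times q}$, $D\in\mathbb R^{q\times k}$, $H\in\mathbb R^{m\times k}$, a random vector $\boldsymbol\xi$ whose support is a polytope $\Xi\subset\mathbb R^k$, and a map $G:\mathbb R^k\to\{0,1\}^g$ whose components are indicators of half-spaces. The best binary decision rule of the form $\boldsymbol y(\boldsymbol\xi)=YG(\boldsymbol\xi)$ is found by solving

$$
\begin{array}{ll}
\text{minimize} & \mathbb E_{\boldsymbol\xi}\big((D\boldsymbol\xi)^\top YG(\boldsymbol\xi)\big)\\[2pt]
\text{subject to} & Y\in\mathbb Z^{q\times g},\\
& BYG(\boldsymbol\xi)\le H\boldsymbol\xi,\quad 0\le YG(\boldsymbol\xi)\le \boldsymbol e,\qquad \forall\boldsymbol\xi\in\Xi .
\end{array}
\tag{1.1}
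$$

The theorem states that Problem (1.1) and its lifted reformulation are NP-hard, even if $Y$ may be real. The real case is the substantial one, since the integer case already contains 0/1 programming.

Hardness results for adaptive optimization go back to Guslitser [5], who bounds the absolute value of each uncertain parameter by a recourse variable and places a budget on the sum of these variables. Finer classifications of two-stage robust problems are given by Goerigk et al. [4] and Poss et al. [10]. Results for unrestricted policies do not pass automatically to decision rules, as the tractability of linear rules under fixed recourse shows [1]. For piecewise linear rules, Georghiou et al. [3] adapted Guslitser's argument and obtained NP-hardness with one breakpoint per axis.

For piecewise constant rules, the only earlier proof that we know is the one in [2, Sect. 7]. It starts from an $\epsilon$-version of integer feasibility, due to Hanasusanto et al. [6], and transforms it twice. It then encloses each rule between two affine functions and uses the linear independence of the components of $G$ to identify the coefficients $Y$. Table 1 compares that proof with the present one.

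**Table 1** Ingredients of the two proofs

| | Bertsimas and Georghiou [2] | This paper |
|---|---|---|
| Starting point | Integer feasibility | Independent set |
| Intermediate decision problems | Three | None |
| Breakpoints | $1-\epsilon/k$, with $\epsilon$ depending on the data | $0$ |
| Constraints tying $y_i$ to $\xi_i$ | Two-sided, built from the projections of $\Xi$ | $y_i\ge\xi_i$ |
| Identification of $Y$ | By linear independence | Not needed |

We retain the layout of [2, 3, 5], with one rule per coordinate and one budget constraint. The constraint $y_i\ge\xi_i$ and its threshold solution appear in [2, Example 1]. Our uncertainty set is an affine image of the edge relaxation of the independent set problem, studied by Nemhauser and Trotter [9], and rounding this relaxation at a threshold is a standard device, see Hochbaum [7]. Combining these ingredients yields two contributions.

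1. We prove the theorem of [2] in full, for both formulations and for both integer and real coefficients. The only external result used is the NP-completeness of the independent set problem.
2. We show that deciding infeasibility is strongly NP-hard when all breakpoints are zero and each inequality of $\Xi$ involves at most two parameters.

Section 2 states the assumptions and gives the reduction, and Sect. 3 concludes. The appendix checks that the constructed instances satisfy the assumptions.

**Notation** We write $\boldsymbol e$ for the all-ones vector, $I$ for the identity matrix, $\mathbf 1(\cdot)$ for the indicator function and $\operatorname{cl}(\cdot)$ for the closure of a set. A set of vertices of a graph is *independent* if no edge joins two of its members.

## 2 Complexity of binary decision rules for fixed-recourse problems

In this section, we recall the setting of [2] and then prove the theorem.

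### 2.1 Structure of the decision rule problem

The map $G$ is specified by vectors $\boldsymbol\alpha_i\in\mathbb R^k$ and scalars $\beta_i$ through

$$
G_1(\boldsymbol\xi)=1,\qquad G_i(\boldsymbol\xi)=\mathbf 1(\boldsymbol\alpha_i^\top\boldsymbol\xi\ge\beta_i),\quad i=2,\dots,g .
$$

For $S\subseteq\{2,\dots,g\}$, define the cell

$$
\Xi_S=\{\boldsymbol\xi\in\Xi:\ \boldsymbol\alpha_i^\top\boldsymbol\xi\ge\beta_i\ \text{ for } i\in S,\quad \boldsymbol\alpha_i^\top\boldsymbol\xi\le\beta_i\ \text{ for } i\in\{2,\dots,g\}\setminus S\}.
$$

The standing assumptions of [2, Sect. 2] are the following.

- **(A1)** The set $\Xi$ is a non-empty compact polyhedron, given by linear inequalities, that lies in the hyperplane $\xi_1=1$ and spans $\mathbb R^k$.
- **(A2)** The hyperplanes $\boldsymbol\alpha_i^\top\boldsymbol\xi=\beta_i$ are distinct. The non-empty cells cover $\Xi$, have non-empty relative interior and span $\mathbb R^k$. Two distinct cells can meet only within a facet of each.

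Let $L(\boldsymbol\xi)=(\boldsymbol\xi^\top,G(\boldsymbol\xi)^\top)^\top$, and let $R_{\boldsymbol\xi}$ and $R_G$ be the coordinate projections with $R_{\boldsymbol\xi}L(\boldsymbol\xi)=\boldsymbol\xi$ and $R_GL(\boldsymbol\xi)=G(\boldsymbol\xi)$. Written in this notation, Problem (1.1) is [2, Problem (2.10)]. The lifted problem [2, Problem (2.14)] is

$$
\begin{array}{ll}
\text{minimize} & \operatorname{Tr}\big(MR_{\boldsymbol\xi}^\top D^\top YR_G\big)\\[2pt]
\text{subject to} & Y\in\mathbb Z^{q\times g},\\
& BYR_G\boldsymbol\xi'\le HR_{\boldsymbol\xi}\boldsymbol\xi',\quad 0\le YR_G\boldsymbol\xi'\le\boldsymbol e,\qquad\forall\boldsymbol\xi'\in\operatorname{cl}(L(\Xi)),
\end{array}
\tag{2.1}
$$

where $M=\mathbb E_{\boldsymbol\xi}(L(\boldsymbol\xi)L(\boldsymbol\xi)^\top)$.

The next example contains the idea of the reduction.

*Example 1* Let $(\xi_2,\xi_3)$ range over the triangle with vertices $(-2,-2)$, $(1,-2)$ and $(-2,1)$. Require $y_i(\boldsymbol\xi)\ge\xi_i$ and $0\le y_i(\boldsymbol\xi)\le 1$ for $i=2,3$. At the vertex $(1,-2)$, every feasible policy has $y_2+y_3\ge1$. The feasible rule $y_i(\boldsymbol\xi)=\mathbf 1(\xi_i\ge0)$ has $y_2+y_3\le1$ everywhere, because $\xi_2+\xi_3\le-1$ on the triangle. The inequality $\xi_2+\xi_3\le-1$ therefore acts as an edge of a graph: either endpoint can be switched on, but not both.

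### 2.2 Hardness of computing the best binary decision rule

We reduce from the following problem, which is NP-complete because it is the clique problem of Karp [8] in the complementary graph.

> INSTANCE. A simple graph with vertex set $V=\{2,\dots,k\}$, $k\ge2$, and edge set $E$, and an integer $0\le N<k$.
>
> QUESTION. Is there an independent set with more than $N$ vertices?

**Theorem 1** *Under (A1) and (A2), Problems (1.1) and (2.1) are NP-hard, both for $Y\in\mathbb Z^{q\times g}$ and for $Y\in\mathbb R^{q\times g}$. In each of these cases, deciding whether the problem is infeasible is strongly NP-hard, even if $D=0$ and $G_i(\boldsymbol\xi)=\mathbf 1(\xi_i\ge0)$ for $i=2,\dots,k$, with $g=k$.*

*Proof* Given $(V,E)$ and $N$, let

$$
\Xi=\big\{\boldsymbol\xi\in\mathbb R^k:\ \xi_1=1,\quad -2\le\xi_i\le1\ \ \forall i\in V,\quad \xi_i+\xi_j\le-1\ \ \forall\{i,j\}\in E\big\},
\tag{2.2}
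$$

and let $G_1=1$ and $G_i(\boldsymbol\xi)=\mathbf 1(\xi_i\ge0)$ for $i\in V$. Assumptions (A1) and (A2) hold by Lemma 1 in the appendix. Set $D=0$, so that the objective vanishes for every distribution with support $\Xi$. Use one rule $y_i$ for each $i\in V$, and take

$$
B=\begin{pmatrix}-I\\ \boldsymbol e^\top\end{pmatrix},\qquad H=\begin{pmatrix}\boldsymbol 0&-I\\ N&\boldsymbol 0^\top\end{pmatrix}.
$$

The data have polynomial size and are integers of absolute value at most $k$. With $\boldsymbol y(\boldsymbol\xi)=YG(\boldsymbol\xi)$, the constraints of Problem (1.1) read

$$
\xi_i\le y_i(\boldsymbol\xi),\quad 0\le y_i(\boldsymbol\xi)\le1\quad\forall i\in V,\qquad\quad \sum_{i\in V}y_i(\boldsymbol\xi)\le N,\qquad\quad\forall\boldsymbol\xi\in\Xi .
\tag{2.3}
$$

Suppose that some independent set $S$ has $|S|>N$. Consider the scenario with $\xi_1=1$, $\xi_i=1$ for $i\in S$, and $\xi_i=-2$ for $i\in V\setminus S$. It lies in $\Xi$, since every edge has an endpoint outside $S$. At this scenario, (2.3) forces $y_i\ge1$ on $S$ and $y_i\ge0$ elsewhere, so $\sum_{i\in V} y_i\ge|S|>N$. Hence no real matrix $Y$ is feasible.

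Suppose instead that every independent set has at most $N$ vertices. Take the integer matrix $Y=(\boldsymbol 0\ \ I)$, that is, $y_i(\boldsymbol\xi)=\mathbf 1(\xi_i\ge0)$, and fix $\boldsymbol\xi\in\Xi$. Then $0\le y_i(\boldsymbol\xi)\le1$, and $\xi_i\le y_i(\boldsymbol\xi)$ because $\xi_i\le1$. The set $\{i\in V:\xi_i\ge0\}$ is independent, since two non-negative numbers cannot have a sum of at most $-1$. Its cardinality is $\sum_{i\in V} y_i(\boldsymbol\xi)$, which is therefore at most $N$. Hence $Y$ is feasible.

Thus, for integer and real $Y$ alike, Problem (1.1) is infeasible exactly when the graph has an independent set with more than $N$ vertices. Problem (2.1) has the same feasible matrices, because non-strict linear inequalities hold on $L(\Xi)$ if and only if they hold on its closure. $\square$

As in [2], the reduction sends affirmative instances of an NP-complete problem to infeasible instances with zero objective. Feasibility is therefore coNP-hard, and a polynomial-time algorithm for either optimization problem would imply P = NP.

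## 3 Conclusions

We have proved the hardness theorem of [2] by evaluating the constraints at one scenario and exhibiting one rule. No tolerance is needed, because the edge inequalities make the non-negative coordinates of every scenario an independent set. The coefficients $Y$ need not be identified, because the infeasibility argument applies to every function $\boldsymbol y(\cdot)$. For the latter reason, the same instances prove hardness for any class of $[0,1]$-valued policies that contains the rule $y_i(\boldsymbol\xi)=\mathbf 1(\xi_i\ge0)$, $i\in V$.

## 4 Appendix: Technical proofs

It remains to check the standing assumptions.

**Lemma 1** *The set $\Xi$ in (2.2) and the hyperplanes $\xi_i=0$, $i\in V$, satisfy (A1) and (A2).*

*Proof* The set $\Xi$ is a compact polyhedron, the hyperplanes are distinct, and the cells cover $\Xi$.

If $S$ contains both endpoints of an edge, then $\Xi_S$ is empty. If $S$ is independent, consider the point with $\xi_1=1$, $\xi_i=1/4$ on $S$, and $\xi_i=-3/2$ on $V\setminus S$. Its edge sums are at most $-5/4$, so it satisfies every inequality defining $\Xi_S$ strictly. Hence $\Xi_S$ contains a non-empty open subset of the hyperplane $\xi_1=1$, and so spans $\mathbb R^k$. The case $S=\emptyset$ gives (A1).

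Finally, two distinct non-empty cells lie on opposite sides of some hyperplane $\xi_i=0$, and neither is contained in it. Their intersection thus lies in a proper face, and hence in a facet, of each. $\square$
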